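\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Approximation by Quotients of Mellin Polynomials with Separated Exponents: Half the Nyquist Density, or a Periodic Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Lambda\subset\R$ be a separated set with upper Beurling density $D$. We study uniform approximation on $[x_0,x_1]\subset\R^+$ by quotients of two finite sums $\sum_{\lambda\in\Lambda}c_\lambda x^{i\lambda}$ with complex coefficients. These quotients are normalized exponential type networks whose neurons are the Mellin characters. The sums themselves are never dense when $\log(x_1/x_0)$ exceeds the Nyquist length $2\pi D$. We prove that the critical length for the quotients is exactly $4\pi D$, unless some weak limit of translates of $\Lambda$ has density $D$ and lies in a periodic set of density less than $2D$. For uniformly recurrent $\Lambda$ we determine the critical length in all cases. Finally, we give an application to recursive exponential sampling operators and some examples.
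\end{abstract}

\section{Introduction}

Exponential sampling was devised for dilation invariant inverse problems, such as those of light scattering \cite{ostrowsky,bertero}. Its mathematical basis is the theorem of Butzer and Jansche \cite{butzer}: a function whose Mellin transform is supported in a band of length $2\pi w$ is recovered from its values at the nodes $e^{k/w}$, $k\in\Z$. The length of the band is thus $2\pi$ times the density of the logarithms of the nodes, which is the Nyquist relation. Bardaro, Faina and Mantellini \cite{bardaro} replaced the kernel of the sampling formula by a general one. Bajpeyi and Sathish Kumar \cite{source} then built the kernel from a sigmoidal function $\sigma$ and normalized the series, obtaining the exponential type neural network operators
\begin{equation}\label{source}
E_n(f,x)=\frac{\sum_k f(e^{k/n})\chi_\sigma(e^{-k}x^n)}{\sum_k\chi_\sigma(e^{-k}x^n)},\qquad
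\chi_\sigma(x)=\tfrac12\big[\sigma(\log x+1)-\sigma(\log x-1)\big].
\end{equation}

For the logistic and hyperbolic tangent functions, \eqref{source} is a quotient of two sums of real powers of $x$. For real powers, division has a drastic effect: quotients built from any infinite set of nonnegative exponents are dense in $C[0,1]$, so that the M\"untz condition disappears \cite{somorjai,baknewman}. The powers that underlie exponential sampling, however, are the powers $x^{c+i\lambda}$ on a vertical line, and for them the place of the M\"untz condition is taken by the Nyquist relation. In this article we ask what division does to that relation. The answer is that it halves the required density, apart from an arithmetic obstruction like the one in Kneser's theorem on sumsets \cite{kneser}.

A set $\Lambda\subset\R$ is \emph{separated} if the distances between its points are bounded below. Its upper Beurling density is
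\[
D^+(\Lambda)=\lim_{R\to\infty}\sup_{x\in\R}\frac{\#(\Lambda\cap[x,x+R])}{R}.
\]
We say that $\Gamma$ \emph{has density} $D$ if $\#(\Gamma\cap[-N,N])/2N\to D$. A \emph{periodic set} is a union of finitely many, say $m$, cosets of $(2\pi/h)\Z$; its density is $mh/2\pi$. Sets $\Gamma_n$ converge weakly to $\Gamma$ if $\sum_{\gamma\in\Gamma_n}\psi(\gamma)\to\sum_{\gamma\in\Gamma}\psi(\gamma)$ for all $\psi\in C_c(\R)$. The weak limits of translates of a separated set $\Lambda$ form a compact metrizable space $\Omega$ on which $\R$ acts by translation. We call $\Lambda$ \emph{uniformly recurrent} if every orbit in $\Omega$ is dense.

Put $t=\log x$ and $e_\lambda(t)=e^{i\lambda t}$. A common factor $x^c$ cancels in a quotient, so on a compact interval $I$ we consider
\[
\cR(\Lambda)=\big\{P/Q:\ P,Q\in\operatorname{span}_{\C}\{e_\lambda:\lambda\in\Lambda\},\ Q\text{ has no zero in }I\big\}.
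\]
All function spaces are complex. Density of $\cR(\Lambda)$ in $C(I)$ depends only on the length $|I|$ and passes to shorter intervals. The \emph{critical length} $L^*(\Lambda)$ is the supremum of the lengths for which it holds, or $0$ if there are none. For a finite nonempty set $S\subset\R$, let $r_\Lambda(S)$ be the rank of the matrix $(e^{i\lambda s})_{\lambda\in\Lambda,s\in S}$, and put
\[
\kappa(\Lambda)=\inf\{\diam S:\ r_\Lambda(S)\le\tfrac12\#S\},\qquad\inf\emptyset=\infty .
\]
Our main results, Theorems \ref{general} and \ref{recurrent}, concern separated sets. The first says that $L^*(\Lambda)=4\pi D^+(\Lambda)$, unless some $\Gamma\in\Omega$ of density $D^+(\Lambda)$ lies in a periodic set of less than twice that density. The second says that
\[
L^*(\Lambda)=\min\{4\pi D^+(\Lambda),\ \kappa(\Lambda)\}
\]
whenever $\Lambda$ is uniformly recurrent.

\section{Auxiliary results}

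Throughout this section $\Lambda$ is separated, $D=D^+(\Lambda)>0$ and $\ell=2\pi D$. We use three classical facts.

\medskip
\noindent(F1) If a nonzero finite measure is supported in an interval of length $w$, its Fourier transform has at most $(w/\pi+o(1))N$ zeros in the disc $|z|\le N$ \cite[Ch.~V]{levin}. In particular, if $w<\ell$, it cannot vanish on a set of density $D$.

\smallskip
\noindent(F2) Let $u$ be holomorphic for $|z-s|\le6r$, with $u(s)\ne0$ and $|u|\le e^M|u(s)|$, where $M\ge1$. The following hold on $|z-s|\le r$, with an absolute constant $C$. For $0<\vartheta<1/2$ we have $\log|u(z)/u(s)|\ge-CM\log(1/\vartheta)$ outside discs whose radii sum to at most $\vartheta r$ \cite[Ch.~I, Theorem 11]{levin}. There are at most $CM$ points $z_i$ such that $|u'(z)/u(z)-\sum_i(z-z_i)^{-1}|\le CM/r$ (Jensen's formula and \cite[\S3.9]{titchmarsh}).

\smallskip
\noindent(F3) For a bounded interval $J$ we have $\int_J|\sum c_\lambda e_\lambda|^2\le C\sum|c_\lambda|^2$, where $C$ depends only on $|J|$ and the separation constant. If $|J|>2\pi D^+(\Lambda)$, the reverse inequality holds with a positive constant \cite{kahane,beurling}. This is true also when $D^+(\Lambda)=0$.

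\medskip
Fix $\psi\ge0$ in $C_c(\R)$ with integral $1$, and let $\Psi(\Gamma)=\sum_{\gamma\in\Gamma}\psi(\gamma)$. Averaging the point masses at $\Lambda-x$ over long intervals on which $\Lambda$ is densest gives, in the limit, an invariant probability measure on $\Omega$ for which $\Psi$ has mean $D$. No invariant measure gives a larger mean. Hence there is an ergodic invariant probability measure $\mu$ for which the mean is $D$. We fix it and write $\E$ for its expectation. By the ergodic theorem, almost every $\Gamma$ is \emph{typical}: it lies in $\supp\mu$, it has density $D$, and its translates $\Gamma-x$, $|x|\le N$, become equidistributed with respect to $\mu$.

We next recall the von Neumann dimension attached to $\mu$ (compare \cite{connes}). Let $J_0$ be a bounded interval containing all the sets considered below. A bounded measurable family $A=(A_\Gamma)$ of operators on $L^2(J_0)$ is \emph{covariant} if, for each $x$, we have $A_{\Gamma-x}=e_{-x}A_\Gamma e_x$ almost surely. These families form a von Neumann algebra, and
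\[
\tau(A)=\E\langle A_\Gamma1,1\rangle
\]
is a finite faithful normal trace on it. Indeed, covariance and the invariance of $\mu$ give $\E|\langle A1,e_x\rangle|^2=\E|\langle A^*1,e_{-x}\rangle|^2$, and integration in $x$ gives $\tau(A^*A)=\tau(AA^*)$. If $A1=0$, then $Ae_x=0$ for each $x$, so $A=0$. Multiplication by a bounded function $g$ has trace $\int g$.

We extend $\tau$ to matrices by summing over the diagonal. For a covariant family $H=(H_\Gamma)$ of closed subspaces, $\dim H$ is the trace of its projection. As in every finite von Neumann algebra \cite[\S1.1]{luck}, the dimension is continuous along monotone sequences, nested subspaces of equal dimension coincide, and
\[
\dim H=\dim\ker(A|_H)+\dim\overline{AH},\qquad
\dim\overline{H+H'}+\dim(H\cap H')=\dim H+\dim H'.
\]
The \emph{support} of $H_\Gamma\subset L^2(J_0)$ is the smallest set, modulo null sets, outside which all its elements vanish. It is unchanged when $\Gamma$ is translated, so by ergodicity it is almost surely independent of $\Gamma$.

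\begin{lemma}\label{pencil}
Let $A,A',A_n:H\to H'$ be covariant operators.
\begin{enumerate}
\item[(i)] If $\tau((A_n-A)^*(A_n-A))\to0$, then $\limsup\dim\ker A_n\le\dim\ker A$.
\item[(ii)] We have $\dim\ker(A+zA')\le\dim\ker A$ for all but countably many $z\in\C$.
\item[(iii)] If $\dim\ker(A+zA')\ge\dim\ker A$ for all $z\in\C$, then $A'(\ker A)\subset\overline{AH}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $p_n$ be the projection onto $\ker A_n$, and let $q_\theta$ be the spectral projection of $A^*A$ for $(\theta,\infty)$. Then $\theta\,\tau(p_nq_\theta p_n)\le\tau(p_nA^*Ap_n)\to0$. Hence $\tau(p_n)\le\dim H-\tau(q_\theta)+o(1)$. Now let $\theta\downarrow0$.

(ii) Put $K_z=\ker(A+zA')\cap(\ker A)^\perp$, so that $\dim\ker(A+zA')\le\dim\ker A+\dim K_z$. Take finitely many distinct $z_i\ne0$ and vectors $v_i\in K_{z_i}$ with $\sum v_i=0$. Applying $A'$ gives $A\sum v_i/z_i=0$, whence $\sum v_i/z_i=0$. Repeating this and using the Vandermonde determinant, we find that all $v_i$ vanish. Thus $\sum\dim K_{z_i}\le\dim H$, and only countably many $K_z$ are nonzero.

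(iii) Let $p$ be the projection onto $\ker A$. As $z\to0$, the operator $(A+zA')(1-p+p/z)$ tends in norm to $A+A'p$. By (i), $\dim\ker(A+A'p)\ge\dim\ker A$. The range of $A+A'p$ is $AH+A'pH$. Its closure contains $\overline{AH}$ and has no larger dimension, so the two coincide.
\end{proof}

For a measurable set $E\subset J_0$ define
\[
\cN_\Gamma(E)=\{\nu\in L^2(E):\ \nu\perp e_\gamma\text{ for all }\gamma\in\Gamma\},\qquad n(E)=\dim\cN(E),\qquad\varphi(E)=|E|-2n(E).
\]
The exponentials span a space of dimension $|E|-n(E)$ on $E$. So $\varphi(E)$ is the excess of unknowns over equations in the problem $P=fQ$ on $E$.

\begin{lemma}\label{phi}
The function $\varphi$ is translation invariant and satisfies
\[
\varphi(E\cup E')+\varphi(E\cap E')\le\varphi(E)+\varphi(E'),\qquad|\varphi(E)-\varphi(E')|\le|E\triangle E'|.
\]
Moreover, $\varphi(E)\ge0$ if $\diam E<2\ell$.
\end{lemma}

\begin{proof}
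We have $n(E)=\E\sum_\nu|\int\nu|^2$, where $\nu$ runs over an orthonormal basis of $\cN_\Gamma(E)$. This gives translation invariance. The first inequality holds because $\cN(E\cap E')=\cN(E)\cap\cN(E')$ and $\cN(E\cup E')\supset\cN(E)+\cN(E')$. If $F$ is disjoint from $E$, restriction from $\cN(E\cup F)$ to $F$ has kernel $\cN(E)$, so
\begin{equation}\label{lip}
0\le n(E\cup F)-n(E)\le|F|.
\end{equation}
This gives the second inequality. If $\diam E<2\ell$, split $E$ into two parts of diameter less than $\ell$. By (F1), $n$ vanishes on each part. By \eqref{lip}, $n(E)$ is at most the measure of the smaller part.
\end{proof}

The next lemma shows that only a finite configuration can prevent a uniform excess. Its use of intersections of translated extremal sets is borrowed from the isoperimetric method of Hamidoune \cite{hamidoune}.

\begin{lemma}\label{surplus}
Let $\Gamma_0\in\supp\mu$, and let $I$ be a compact interval with $|I|<\min\{2\ell,\kappa(\Gamma_0)\}$. There is $\eta\in(0,1]$ such that $\varphi(E)\ge\eta|E|$ for all measurable $E\subset I$.
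\end{lemma}

\begin{proof}
Suppose that $\varphi(E_j)/|E_j|\to0$ for some $E_j\subset I$. Fix $\delta>0$ with $|I|+2\delta<\min\{2\ell,\kappa(\Gamma_0)\}$.

\emph{Step 1: $\varphi$ vanishes on a finite union of intervals.} For $w\ge0$ put $\widehat\varphi(w)=\int_0^\infty\varphi(\{w>s\})\,ds$. This functional is positively homogeneous, and $|\widehat\varphi(w)-\widehat\varphi(w')|\le\|w-w'\|_1$. By repeatedly replacing two sets with their union and intersection, we get $\widehat\varphi(\sum_i1_{F_i})\le\sum_i\varphi(F_i)$ for finite sums. Approximation by Riemann sums then shows that
\[
w_j=\frac1{|E_j|}\int_0^\delta1_{E_j+u}\,du\quad\text{satisfies}\quad\widehat\varphi(w_j)\le\delta\,\frac{\varphi(E_j)}{|E_j|}\to0 .
\]
Along a subsequence, the normalized Lebesgue measures of the $E_j$ converge weakly to a probability measure $\varpi$ on $I$. Then $w_j\to w$ in $L^1$, where $w(t)=\varpi([t-\delta,t])$. Since $\varphi\ge0$ on the level sets of $w$, we obtain $\varphi(\{w>s\})=0$ for almost every $s>0$. Letting $s\downarrow0$ gives $\varphi(E)=0$ for $E=\supp\varpi+[0,\delta]$, which is a finite union of disjoint closed intervals.

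\emph{Step 2: shrinking the intervals.} Let $u>0$ be smaller than $\delta$ and than the gaps of $E$. Lemma \ref{phi} gives $\varphi(E\cap(E+u))=0$. This intersection is obtained by shortening each interval of $E$ from the left by $u$, and the operation can be repeated. Let $S$ be the set of right endpoints of the longest intervals of $E$. Then $\diam S<\kappa(\Gamma_0)$ and
\begin{equation}\label{half}
n(S+[0,\varepsilon])=\tfrac12\varepsilon\,\#S\qquad\text{for all small }\varepsilon>0 .
\end{equation}

\emph{Step 3: the rank of $S$.} By the definition of $\kappa$, there is $S_0\subset S$ with $\#S_0>\frac12\#S$ such that the functions $\gamma\mapsto e^{i\gamma s}$, $s\in S_0$, are linearly independent on $\Gamma_0$. This property of $\Gamma_0$ is open and translation invariant, so it holds for almost every $\Gamma$. Hence the event
\begin{equation}\label{gram}
\sum_{s\in S_0}|c_s|^2\le R\sum_{\gamma\in\Gamma\cap[-R,R]}\Big|\sum_{s\in S_0}c_se^{-i\gamma s}\Big|^2\quad\text{for all }(c_s)
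\end{equation}
has probability $1-p_R$, where $p_R\to0$ as $R\to\infty$. For $\nu\in\cN_\Gamma(S_0+[0,\varepsilon])$ put $F_s(x)=\int_0^\varepsilon\nu(s+t)e^{-ixt}dt$. Then $\sum_se^{-i\gamma s}F_s(\gamma)=0$ for $\gamma\in\Gamma$. On the event \eqref{gram} it follows that
\[
\Big|\int\nu\Big|^2=\Big|\sum_sF_s(0)\Big|^2\le R\,(\#S_0)^2\sum_{\gamma\in\Gamma\cap[-R,R]}\sum_s|F_s(0)-F_s(\gamma)|^2 .
\]
Sum this over an orthonormal basis of $\cN_\Gamma(S_0+[0,\varepsilon])$. By Bessel's inequality, each pair $(\gamma,s)$ contributes at most $R^2\varepsilon^3$ to the double sum. Off the event \eqref{gram}, the sum of the left sides is still at most $\varepsilon\#S_0$. Therefore $n(S_0+[0,\varepsilon])\le C_R\varepsilon^3+p_R\,\varepsilon\#S_0$ for every $R$, and so $n(S_0+[0,\varepsilon])=o(\varepsilon)$. By \eqref{lip}, $n(S+[0,\varepsilon])\le\varepsilon(\#S-\#S_0)+o(\varepsilon)$, which contradicts \eqref{half}.
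\end{proof}

Let $I$ be a compact interval. For measurable sets $B,E\subset I$ and $g\in L^\infty(I)$ define
\[
A_{g,E}:\cN(E)\oplus\cN(E)\to L^2(E\setminus B),\qquad(\nu,\nu')\mapsto(\nu'-g\nu)|_{E\setminus B},
\]
and put $k_B(g,E)=\dim\ker A_{g,E}$. By Lemma \ref{pencil}(i), $k_B(\cdot,E)$ is upper semicontinuous for convergence in $L^2(I)$. The proof of the next lemma gives a continuous analogue of the min--max formulas of Edmonds \cite{edmonds} and Lov\'asz \cite{lovasz}.

\begin{lemma}\label{generic}
Let $I$ and $\eta$ be as in Lemma \ref{surplus}. For each measurable $B\subset I$ there is $g\in L^\infty(I)$ with $k_B(g,I)\le(1-\eta)|B|$.
\end{lemma}

\begin{proof}
Put $k(E)=\inf_gk_B(g,E)$. By Lemma \ref{pencil}(i) and (ii), each set $\{g:k_B(g,E)<k(E)+1/j\}$ is open and dense in $L^\infty(I)$. Baire's theorem shows that the infimum is attained.

Clearly $k(E)\le k(I)$. By continuity of the dimension, the family of sets with $k(E)=k(I)$ is closed under decreasing countable intersections. It therefore has a member $E$ that is minimal modulo null sets. Let $g$ minimize $k_B(\cdot,E)$. Let $H$ be the orthogonal complement of the range of $A_{g,E}$ in $L^2(E\setminus B)$, and let $F\subset E\setminus B$ be the support of $H$. We show that $|F|=0$.

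Let $g'$ be another minimizer with $g'=g$ on $F$. Then $H$ is also orthogonal to the range of $A_{g',E}$. Apply Lemma \ref{pencil}(iii) to the perturbations $g'+z1_J$, where $J$ runs over the intervals with rational endpoints. Almost surely, we get $\int_J\nu\bar h=0$ for all such $J$, all $(\nu,\nu')\in\ker A_{g',E}$ and all $h\in H$. Hence $\nu=0$ on $F$, and then $\nu'=g'\nu=0$ on $F$. This proves that
\[
k_B(g',E\setminus F)=k_B(g',E)=k(I).
\]
By Lemma \ref{pencil}(ii), such minimizers $g'$ are dense among the functions equal to $g$ on $F$. The function $k_B(\cdot,E\setminus F)$ is upper semicontinuous and does not depend on the values taken on $F$. So it is everywhere at least $k(I)$, and the minimality of $E$ gives $|F|=0$.

Thus $A_{g,E}$ has dense range, and
\[
k(I)=2n(E)-|E\setminus B|=|E\cap B|-\varphi(E)\le(1-\eta)|B| .\qedhere
\]
\end{proof}

We now pass to finite sums. For $(p,q)\in\ell^2(\Gamma)^2$ write $P=\sum p_\gamma e_\gamma$ and $Q=\sum q_\gamma e_\gamma$. Given $f\in L^\infty(I)$ and a measurable $B\subset I$, define
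\[
\Phi=\Phi_{f,B}:\ell^2(\Gamma)^2\to L^2(I)\oplus L^2(B),\qquad(p,q)\mapsto(P-fQ,\ Q|_B).
\]
By (F3), this operator is bounded uniformly in $\Gamma$.

\begin{lemma}\label{sections}
For almost every $\Gamma$ the following holds. Let $U_N$ be subspaces of $\ell^2(\Gamma\cap[-N,N])^2$ such that $\|\Phi|_{U_N}\|\to0$ along a sequence $N\to\infty$. Then, along this sequence, their codimensions in $\ell^2(\Gamma\cap[-N,N])^2$ satisfy
\[
\liminf\frac\pi N\codim U_N\ge|I|+|B|-k_B(\bar f,I).
\]
\end{lemma}

\begin{proof}
The map $(\nu,\nu')\mapsto(\nu,\bar f\nu-\nu')$ is a bijection from $\ker A_{\bar f,I}$ onto $\ker\Phi^*$. So the right side above is the dimension of the closed range of $\Phi$. It equals $\lim_{\theta\downarrow0}\tau(q_\theta)$, where $q_\theta$ is the spectral projection of $\Phi\Phi^*$ for $(\theta,\infty)$.

Put $W=(\Phi\Phi^*)^{-1/2}q_\theta\Phi$. Then $WW^*=q_\theta$, $\|W\|\le1$ and $\theta\|Wv\|^2\le\|\Phi v\|^2$. Let $\delta_{\gamma,i}$ be the standard basis of $\ell^2(\Gamma)^2$, and let $e_x^1=(e_x,0)$, $e_x^2=(0,e_x)$. We apply Plancherel's theorem, split the integral into unit intervals, and use the invariance of $\mu$ to translate each of them to $[0,1)$. This gives
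\begin{align*}
\E\sum_{\gamma\in\Gamma\cap[0,1)}\sum_i\|W\delta_{\gamma,i}\|^2
&=\frac1{2\pi}\E\sum_{\gamma\in\Gamma\cap[0,1)}\sum_{i,j}\int_\R|\langle W\delta_{\gamma,i},e_x^j\rangle|^2dx\\
&=\frac1{2\pi}\E\sum_{\gamma\in\Gamma}\sum_{i,j}\int_0^1|\langle W\delta_{\gamma,i},e_x^j\rangle|^2dx=\frac{\tau(q_\theta)}{2\pi}.
\end{align*}
By the ergodic theorem, $T_N=\sum_{|\gamma|\le N}\sum_i\|W\delta_{\gamma,i}\|^2$ satisfies $\pi T_N/N\to\tau(q_\theta)$ almost surely. Computing this trace in an orthonormal basis adapted to $U_N$, we find
\[
T_N\le\codim U_N+O(N)\,\theta^{-1}\|\Phi|_{U_N}\|^2=\codim U_N+o(N).
\]
Let $\theta\downarrow0$ along a sequence.
\end{proof}

The following estimate uses the truncation device of Helms and Thomas \cite{helms}.

\begin{lemma}\label{oversample}
Fix $a\in(0,1)$, $b\ge0$ and $r>0$, and put $N_1=(1+a)N+b$. Let $G$ be entire of exponential type at most $N+b$, with $|G|\le M$ on $\R$. Let $z=x+iy$, and suppose that $G$ vanishes at all points $t_j=\pi j/N_1$ with $|t_j-x|<r$. Then, for $N\ge N_0(a,b,r)$,
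\[
|G(z)|\le C_rMN\exp(4N|y|-arN/e).
\]
\end{lemma}

\begin{proof}
Put $\beta=e/r$ and $k=\lfloor aN/\beta\rfloor\ge2$, and write $\operatorname{sinc}w=(\sin w)/w$. The function $w\mapsto G(w)\operatorname{sinc}^k(\beta(z-w))$ has type at most $N_1$ and lies in $L^2(\R)$. Shannon's formula at $w=z$ gives
\[
|G(z)|\le Me^{(N_1+aN)|y|}\sum_{|t_j-x|\ge r}(\beta|t_j-x|)^{-k}\le2Me^{4N|y|}e^{-k}(1+rN_1/\pi).\qedhere
\]
\end{proof}

The last lemma identifies the sets for which $\kappa$ is small.

\begin{lemma}\label{kneser}
Let $\Gamma$ be typical and suppose that $\kappa(\Gamma)<2\ell$. Then there are $h>0$ and an integer $m$ with $mh<2\ell$ such that every set in $\supp\mu$ lies in $m$ cosets of $(2\pi/h)\Z$.
\end{lemma}

\begin{proof}
Choose $S$ with $\diam S<2\ell$ and $r_\Gamma(S)\le\frac12\#S$. Split $S$ into a left part $S_-$ and a right part $S_+$, each of diameter less than $\ell$. By (F1), the functions $X^s(\gamma)=e^{i\gamma s}$ indexed by either part are independent on $\Gamma$. So each part has $r_\Gamma(S)$ elements, and the two parts span the same space. For every $s\in S$ we therefore have a sum
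\[
R_s=X^s-\sum_{s'\text{ in the other part}}c_{s,s'}X^{s'}
\]
that vanishes on $\Gamma$. Let $\mathbb G\cong\Z^n$ be the subgroup of $\R$ generated by $S$. The group algebra $\C[\mathbb G]$ is a ring of Laurent polynomials. Let $F$ be the greatest common divisor of the $R_s$ in it.

We claim that $F$ vanishes on $\Gamma$ outside a set of density zero. The ideal $\mathfrak b$ generated by the $R_s/F$ is either the whole ring or has codimension at least two. In the second case, the monomials with exponents in $[-K,K]^n$ span a space of dimension $O(K^{n-2})$ modulo $\mathfrak b$ \cite[Ch.~9]{cox}. As real numbers, these exponents lie in an interval of length $O(K)$. Given $\varepsilon\in(0,1)$, at least $c\varepsilon K^{n-1}$ of them therefore lie in one interval of length $\varepsilon$. In both cases, $\mathfrak b$ contains an element $H\ne0$ whose exponents lie in an interval of length $\varepsilon$. Since $FH$ vanishes on $\Gamma$ and $\varepsilon$ is arbitrary, the claim follows from (F1). In particular, $F$ is not a monomial.

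Next we show that the exponents of $F$ lie in an arithmetic progression. Otherwise there is a homomorphism $\xi:\mathbb G\to\R$ such that the points $(g,\xi(g))$, where $g$ runs over the exponents of $F$, are not collinear. Their convex hull has at least three edges. Let $(\alpha,\beta)$ be the outer normal of an edge, and let $\omega(g)=\alpha g+\beta\xi(g)$. The part of $F$ on which $\omega$ is maximal is not a monomial, and it divides the corresponding part of each $R_s$. Hence the latter is never $X^s$ alone, and so
\[
\Delta(\alpha,\beta):=\max_{S_+}\omega-\max_{S_-}\omega=0 .
\]
But $\Delta$ is positively homogeneous. It is also strictly increasing in $\alpha$, because $S_+$ lies to the right of $S_-$. Thus it vanishes on at most two rays, which is a contradiction.

So $F$ is a monomial times a polynomial of some degree $m$ in $X^h$. Since $F$ divides $R_s$, we have $mh\le\diam S<2\ell$. Let $\Omega_R$ be the closed set of all $\Gamma'\in\Omega$ such that $e^{ih\gamma}$ takes at most $m$ values on $\Gamma'\cap(-R,R)$. By the claim, $\Gamma-x\in\Omega_R$ for all $x\in[-N,N]$ outside a set of measure $o(N)$. Equidistribution gives $\mu(\Omega_R)=1$. Hence $\supp\mu\subset\bigcap_R\Omega_R$.
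\end{proof}

\section{Normalized Exponential Type Networks}

An element of $\cR(\Lambda)$ is a network with one hidden layer, neurons $x\mapsto\exp(i\lambda\log x)$ and prescribed weights $\lambda\in\Lambda$, divided by a second such network. Normalization of this kind is standard for sigmoidal neural network operators \cite{costarelli,source}. Here the denominator may depend on the function to be approximated.

Without the denominator, the critical length is given by the theorem of Beurling and Malliavin \cite{bm}, and it is at most $2\pi D^+(\Lambda)$. Recent work on the linear theory includes \cite{enstad,bertolini}. The closest results on quotients that we know are those of Somorjai \cite{somorjai} and Bak and Newman \cite{baknewman} for real powers. Somorjai lets each power dominate the others on its own interval, which characters of constant modulus cannot do. Counts of the form ``twice the rank minus one'', which lie behind $\kappa$, are familiar in finite dimensions from Hadamard products and amoebas of linear spaces \cite{bernstein,draisma}.

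The factor two is suggested by the fact that the equation $P=fQ$ has two unknowns for each frequency. This count applies equally to $\Lambda=\Z$, where nothing is gained, because it does not prevent $Q$ from being negligible on part of the interval. The main work is to keep $Q$ much larger than the error at every point.

\subsection{Approximation Results}

\begin{theorem}\label{upper}
For every nonempty separated set $\Lambda$, we have $L^*(\Lambda)\le\min\{4\pi D^+(\Lambda),\kappa(\Lambda)\}$.
\end{theorem}

\begin{proof}
An interval longer than $4\pi D^+(\Lambda)$ contains disjoint closed intervals $J_1,J_2$, each longer than $2\pi D^+(\Lambda)$. Let $f$ be continuous, equal to $0$ on $J_1$ and to $1$ on $J_2$. If $|f-P/Q|\le\varepsilon$, then $|P|\le\varepsilon|Q|$ on $J_1$ and $|P-Q|\le\varepsilon|Q|$ on $J_2$. By (F3), the coefficient vectors satisfy $\|p\|\le C\varepsilon\|q\|$ and $\|p-q\|\le C\varepsilon\|q\|$. This is impossible for small $\varepsilon$.

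Now let $r=r_\Lambda(S)\le\frac12\#S$. The restrictions of $P$ and $Q$ to $S$ range over a space of dimension $r$. So the vectors $(P/Q)|_S$ lie in the image of a rational map from a projective space of dimension $2r-1<\#S$. This image lies in a proper algebraic subset of $\C^S$. Hence $\cR(\Lambda)$ is not dense on any interval containing $S$.
\end{proof}

\begin{theorem}\label{lower}
Let $\Lambda$ be separated with $D=D^+(\Lambda)>0$, let $\mu$ be as in Section 2, and let $\Gamma_0\in\supp\mu$. If $0<L<\min\{4\pi D,\kappa(\Gamma_0)\}$, then $\cR(\Lambda)$ is dense in $C[0,L]$.
\end{theorem}

\begin{proof}
Translating the frequency set does not change the quotients, and each quotient involves finitely many frequencies. So $\cR(\Gamma)$ lies in the closure of $\cR(\Lambda)$ for every $\Gamma\in\Omega$, and we may work with any such $\Gamma$.

Choose $d>0$ so that $I=[-2d,L+2d]$ satisfies the hypothesis of Lemma \ref{surplus}, and take $\eta$ from that lemma. It suffices to approximate a trigonometric polynomial $f$ of a fixed period greater than $|I|$. Let $a>0$ be small and put $\rho=a^{5/4}$. Below, $C$ and $c$ denote positive constants independent of $a$ and $N$, and $N$ is large in terms of $a$. A \emph{box} is an interval $[j\rho,(j+1)\rho)$, $j\in\Z$, contained in $[-d,L+d]$.

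\emph{Step 1: perturbation of the target.} There are finitely many unions $B$ of boxes. For each of them, Lemma \ref{generic} and upper semicontinuity give a trigonometric polynomial $g_B$ with $k_B(g_B,I)<(1-\eta)|B|+a$. In the finite-dimensional space spanned by $\bar f$ and the $g_B$, each of these inequalities holds on an open dense set, by Lemma \ref{pencil}(i) and (ii). Hence there is a trigonometric polynomial $f_1$, of some exponential type $b$, such that $|f_1-f|\le\rho$ on the strip $|\operatorname{Im}z|\le1$ and
\begin{equation}\label{kb}
k_B(\bar f_1,I)<(1-\eta)|B|+a\qquad\text{for every union $B$ of boxes.}
\end{equation}
Fix $\Gamma$ for which Lemma \ref{sections} holds for all the operators $\Phi_{f_1,B}$.

\emph{Step 2: solutions with exponentially small error.} Let $N_1=(1+a)N+b$. Let $U_N$ consist of the pairs $(p,q)\in\ell^2(\Gamma\cap[-N,N])^2$ for which $G=P-f_1Q$ vanishes at all points $\pi j/N_1$ of $I+[-a,a]$. Then
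\begin{equation}\label{codim}
\frac\pi N\codim U_N\le|I|+Ca .
\end{equation}
For a unit vector in $U_N$ we have
\begin{equation}\label{growth}
|Q(z)|\le C\sqrt N\,e^{N|\operatorname{Im}z|},
\end{equation}
and $|G|\le C\sqrt N$ on $\R$. Lemma \ref{oversample} with $r=a$ shows that $\sup_I|G|\to0$, uniformly over these unit vectors. Put $m=adN/3$. Since $\rho=o(a)$, the same lemma with $r=d$ gives
\begin{equation}\label{error}
|G(t+iy)|\le e^{-m}\qquad(-d\le t\le L+d,\ 0\le y\le\rho).
\end{equation}

\emph{Step 3: the denominator is negligible on few boxes.} Call a box \emph{bad} if $|Q|\le1/N$ on it for every unit vector of $U_N$, and \emph{good} otherwise. Pass to a sequence $N\to\infty$ along which the union $B$ of the bad boxes is constant. Then $\|\Phi_{f_1,B}|_{U_N}\|\to0$. By Lemma \ref{sections}, \eqref{kb} and \eqref{codim},
\[
|I|+\eta|B|-a\le|I|+Ca .
\]
So there are at most $K$ bad boxes,\[
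K=\lceil Ca/\rho\rceil .
\]
Each good box contains a point $s$ at which the functional $(p,q)\mapsto Q(s)$ has norm greater than $1/N$ on $U_N$. The number of boxes does not depend on $N$. Consequently, a random unit vector in the span of the vectors representing these functionals satisfies, with positive probability,
\begin{equation}\label{alive}
|Q(s)|\ge N^{-2}\qquad\text{at all the chosen points }s .
\end{equation}
We fix such a vector.

The distances between the left endpoints of bad boxes take fewer than $K^2$ positive values. Choose $u=j\rho$ with $1\le j\le K^2$ such that $B+u$ is disjoint from $B$. Note that $u\le Ca^{3/4}$. Let $B_0$ be the union of the bad boxes that meet $[0,L]$.

\emph{Step 4: choice of a horizontal line.} Apply (F2) at each point $s$, with $r=2\rho$ and $\vartheta=\rho^2$. By \eqref{growth} and \eqref{alive} we may take $M=C\rho N$. There are at most $C/\rho$ boxes, so the radii of all the exceptional discs sum to at most $C\rho^2$. Also $\rho\log(1/\rho)=o(a)$. Hence, for all $y\in[0,\rho]$ outside a set of measure $\rho/2$,
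\begin{equation}\label{good}
|Q(t+iy)|\ge e^{-m/8}\qquad\text{for all $t$ in good boxes.}
\end{equation}

Every box lies within distance $Ca$ of one of the points $s$. Apply the second part of (F2) at that point, with $r=Ca$ and $M$ of order $aN$. The integral of $|z-z_i|^{-1}$ over a square of side $\rho$ is at most $C\rho$. So, for every box $J$,
\[
\int_0^\rho\int_J\Big|\frac{Q'}{Q}(t+iy)\Big|\,dt\,dy\le C\rho aN .
\]
We can therefore fix $y\in[0,\rho]$ such that \eqref{good} holds, $Q$ has no zero on the line $\operatorname{Im}z=y$, and
\begin{equation}\label{length}
\int_{B_0\cup(B_0+u)}\Big|\frac{Q'}{Q}(t+iy)\Big|\,dt\le CKaN .
\end{equation}
Put $Q_1(t)=Q(t+iy)$ and $Q_2(t)=Q(t+u+iy)$, and define $P_1,P_2$ in the same way. All four are finite sums with frequencies in $\Gamma$.

\emph{Step 5: filling the bad boxes.} On $B_0$, the function $\log(Q_1/Q_2)$ traces at most $K$ curves in the cylinder $\C/2\pi i\Z$. By \eqref{length}, their $\delta$-neighbourhood has area at most $C\delta KaN+\pi\delta^2K$. The part of the cylinder where $-m/2\le\operatorname{Re}w\le-m/4$ has area $\pi m/2$. Take $\delta=c/K$ with a small $c<1/2$. Then there is $\alpha\in\C$, with $e^{-m/2}\le|\alpha|\le e^{-m/4}$, such that $\log(-\alpha)$ lies outside this neighbourhood. It follows that
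\[
|Q_1+\alpha Q_2|\ge\tfrac12\delta\,|\alpha Q_2|\qquad\text{on }B_0 .
\]
On $[0,L]\setminus B_0$, the estimates \eqref{growth} and \eqref{good} give $|\alpha Q_2|\le\frac12|Q_1|$. Put $\widetilde Q=Q_1+\alpha Q_2$ and $\widetilde P=P_1+\alpha P_2$. For each $t\in[0,L]$, at least one of $t$ and $t+u$ lies in a good box. Hence, throughout $[0,L]$,
\begin{equation}\label{den}
e^{-5m/8}\le|Q_1|+|\alpha Q_2|\le\frac5\delta\,|\widetilde Q| .
\end{equation}
In particular, $\widetilde Q$ has no zero there. Both $f_1(t+iy)$ and $f_1(t+u+iy)$ are within $Cu$ of $f(t)$. So \eqref{error} gives
\[
|\widetilde P-f\widetilde Q|\le Cu\,\big(|Q_1|+|\alpha Q_2|\big)+2e^{-m}.
\]
Dividing by $|\widetilde Q|$ and using \eqref{den}, we obtain
\[
\Big\|\frac{\widetilde P}{\widetilde Q}-f\Big\|_{C[0,L]}\le CK\big(K^2\rho+e^{-3m/8}\big)\le Ca^{1/2}+o(1)\qquad(N\to\infty).
\]
Since $a$ is arbitrarily small, the theorem follows.
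\end{proof}

\subsection{The Critical Length}

\begin{theorem}\label{general}
Let $\Lambda$ be a nonempty separated set and let $D=D^+(\Lambda)$. Then
\[
2\pi D\le L^*(\Lambda)\le4\pi D .
\]
Moreover, $L^*(\Lambda)=4\pi D$ unless some weak limit of translates of $\Lambda$ has density $D$ and is contained in a periodic set of density less than $2D$.
\end{theorem}

\begin{proof}
Theorem \ref{upper} gives the upper bound, which settles the case $D=0$. Let $D>0$ and take a typical $\Gamma$. By Theorem \ref{lower}, $L^*(\Lambda)\ge\min\{4\pi D,\kappa(\Gamma)\}$. By (F1), $\kappa(\Gamma)\ge2\pi D$. If $\kappa(\Gamma)<4\pi D$, Lemma \ref{kneser} places $\Gamma$ in a periodic set of density $mh/2\pi<2D$.
\end{proof}

\begin{theorem}\label{recurrent}
Let $\Lambda$ be nonempty, separated and uniformly recurrent, and let $D=D^+(\Lambda)$. Then
\[
L^*(\Lambda)=\min\{4\pi D,\ \kappa(\Lambda)\}.
\]
The minimum equals $4\pi D$ unless $\Lambda$ itself is contained in a periodic set of density less than $2D$.
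\end{theorem}

\begin{proof}
We may assume that $D>0$. Uniform recurrence gives $\supp\mu=\Omega$, so Theorem \ref{lower} applies with $\Gamma_0=\Lambda$. Together with Theorem \ref{upper}, this proves the formula. If $L^*(\Lambda)<4\pi D$, then $\kappa(\Gamma)<4\pi D$ for typical $\Gamma$, again by Theorem \ref{lower}. The conclusion of Lemma \ref{kneser} then holds for $\Lambda\in\supp\mu$.
\end{proof}

\section{Recursive Exponential Sampling Operators}

We now read $\Lambda$ as the set of logarithms of the sampling nodes. For $c\in\R$ and $T>0$, let $B_{c,T}$ be the space of all $u\in L^2(\R^+,x^{2c-1}dx)$ whose Mellin transform $\widehat M[u](c+it)$ vanishes for $|t|>T$. Each $f\in C[-T,T]$ defines a dilation invariant operator $K_f$ on $B_{c,T}$, which multiplies the Mellin transform by $f(t)$. A \emph{recursive sampling operator} with nodes $e^\lambda$, $\lambda\in\Lambda$, is a map $u\mapsto v$ defined by
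\begin{equation}\label{rec}
\sum_\lambda q_\lambda\,v(e^{-\lambda}x)=\sum_\lambda p_\lambda\,u(e^{-\lambda}x).
\end{equation}
Here the sums are finite, and the left side is required to be an invertible operator on $B_{c,T}$.

\begin{theorem}\label{filter}
Let $\Lambda$ be nonempty and separated. If $2T<L^*(\Lambda)$, every $K_f$ with $f\in C[-T,T]$ is a limit in operator norm of recursive sampling operators with nodes $e^\lambda$, $\lambda\in\Lambda$. If $2T>L^*(\Lambda)$, this fails for some $f$.
\end{theorem}

\begin{proof}
Under the Mellin transform, $u\mapsto u(e^{-\lambda}\,\cdot)$ becomes multiplication by $e^{c\lambda}e_\lambda(t)$. So \eqref{rec} defines $K_{P/Q}$, where $P=\sum p_\lambda e^{c\lambda}e_\lambda$ and $Q=\sum q_\lambda e^{c\lambda}e_\lambda$. The invertibility condition says that $Q$ has no zero in $[-T,T]$. By Plancherel's theorem, $\|K_f-K_{P/Q}\|=\|f-P/Q\|_{C[-T,T]}$.
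\end{proof}

Outside the exceptional case of Theorem \ref{general}, the critical density of nodes is therefore $T/2\pi$. Without recursion, at least the Nyquist density $T/\pi$ is needed.

\medskip
\noindent\textbf{Remark.} Let $c=0$, and let $\sigma$ be the logistic or hyperbolic tangent sigmoidal function. The network $\sum p_\lambda\chi_\sigma(e^{-\lambda}x)$ has Mellin transform $\widehat M[\chi_\sigma](it)P(t)$, and the first factor has only isolated zeros. The multipliers $P/Q$ are thus ratios of the Mellin transforms of two exponential type sigmoidal networks with the nodes $e^\lambda$.

\section{Examples}

\textbf{Example 1.} For the classical nodes $e^{k/w}$ we have $\Lambda=w^{-1}\Z$. The set $S=\{0,2\pi w\}$ has rank one, so $L^*=2\pi w$. Division gains nothing for exactly exponential spacing.

\medskip
\noindent\textbf{Example 2.} Let $\Lambda=\{k+\delta\sin(2\pi\theta k):k\in\Z\}$, where $\theta$ is irrational and $0<\delta<1/2$. This set is separated and uniformly recurrent, with $D=1$. Its gaps are bounded and take infinitely many values, so it lies in no periodic set. Hence $L^*=4\pi$, however small $\delta$ is.

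\medskip
\noindent\textbf{Example 3.} Let $\Lambda=\{\lfloor k/D\rfloor:k\in\Z\}$, where $D\in(0,1/2)$ is irrational. This uniformly recurrent set meets every residue class modulo every positive integer. So every periodic set containing it contains $\Z$ and has density greater than $2D$. Hence $L^*=4\pi D$. In other words, quotients of Laurent polynomials with exponents in $\Lambda$ are dense on the arcs of the unit circle shorter than $4\pi D$, and on no longer arc.

\medskip
\noindent\textbf{Example 4.} Let $\Lambda=\Z\cup(\Z+\theta)$ with $\theta$ irrational, so that $D=2$. Then $r_\Lambda(S)=\sum_j\min\{\#S_j,2\}$, where the $S_j$ are the classes of $S$ modulo $2\pi$. The rank can be at most $\frac12\#S$ only if some class has at least four points, and $S=\{0,2\pi,4\pi,6\pi\}$ has rank two. So $L^*=\kappa=6\pi$, which lies strictly between $2\pi D$ and $4\pi D$.

\medskip
\noindent\textbf{Example 5.} Let $\Lambda=\Z\cup\{\beta\}$ with $\beta\notin\Z$. This set falls under the exceptional case of Theorem \ref{general}, and yet $L^*=4\pi$. To see this, let $2\pi<L<4\pi$ and $J=[0,L-2\pi]$. The zero-free functions $f$ with $f(t)\ne f(t+2\pi)$ on $J$ are dense in $C[0,L]$. For such $f$ and $t\in J$, put
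\[
Q(t)=\frac{e^{i\beta t}f(t+2\pi)}{f(t)-f(t+2\pi)},\qquad Q(t+2\pi)=\frac{e^{i\beta t}f(t)}{f(t)-f(t+2\pi)}.
\]
Extend $Q$ to a continuous zero-free function on $[0,L]$. Both $fQ$ and $Q-e_\beta/(e^{2\pi i\beta}-1)$ are restrictions of continuous $2\pi$-periodic functions. So $f=(fQ)/Q$ lies in the closure of $\cR(\Lambda)$.

\medskip
\noindent\textbf{Conclusion.} For a separated set of exponents on a Mellin line, passing from sums to quotients with complex coefficients lowers the critical density to exactly half the Nyquist density, unless a weak limit of maximal density fills more than half of a periodic set. For uniformly recurrent sets the critical length is $\min\{4\pi D^+,\kappa\}$ in all cases. We have not determined the exact value for the exceptional sets that are not uniformly recurrent, nor the behaviour at the critical length itself, and the method gives no rate of approximation.

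\end{document}
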